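\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Almost sure convergence and divergence in the martingale decomposition of reversible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be the partial sums of a centered square integrable function of a stationary reversible Markov chain, with finite asymptotic variance. The projections $H_n=\E(S_n|\mathcal F_1)-\E(S_n|\mathcal F_0)$ converge in $\LL^2$, and their limit gives the forward-backward martingale decomposition. We show that they can be unbounded with probability one, even for an ergodic chain and a function with values $\pm1$. The weight $(\log\log)^2$ in a sufficient condition of Cuny and Peligrad is optimal. For spectral measures without an atom at $-1$, we determine exactly which ones guarantee almost sure convergence. We also prove that the best constant in the $\LL^2$ maximal inequality for $H_1,\dots,H_N$ is $\pi^{-1}\log\log N+O(1)$. The lower bounds come from a construction that places an arbitrary orthogonal series inside one step of a reversible chain.
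\end{abstract}

\section{Introduction}

Kipnis and Varadhan (1986) proved the functional central limit theorem for the sums $S_n=g(\gamma_1)+\dots+g(\gamma_n)$ of a stationary ergodic reversible Markov chain. Their assumption is that the spectral measure $\rho$ of the centered function $g$ satisfies
\begin{equation}\label{KV}
\int_{-1}^{1}\frac{\rho(dt)}{1-t}<\infty .
\end{equation}
Longla (2017), building on Longla et al.\ (2012), derived this theorem from a forward-backward martingale decomposition. The decomposition rests on his Proposition 3 and Lemma 4, according to which
\begin{equation}\label{defH}
H_n=\E(S_n|\mathcal F_1)-\E(S_n|\mathcal F_0)\qquad\mbox{and}\qquad D_n=\frac1n\sum_{i=1}^nH_i
\end{equation}
converge in $\LL^2$ under (\ref{KV}). There is little room to weaken the hypothesis. For Harris ergodic reversible chains and square integrable $g$, Brown et al.\ (2026) showed that it is necessary for a central limit theorem with normalization $\sqrt n$. We ask how far the conclusion can be strengthened. Do the sequences (\ref{defH}) converge almost surely?

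The closest result is due to Cuny and Peligrad (2012, Proposition 12). They proved that $H_n$ converges almost surely, with $\sup_n|H_n|\in\LL^2$, if
\begin{equation}\label{CP}
\int_{-1}^{1}\frac{(\log^+|\log(1-t)|)^2}{1-t}\,\rho(dt)<\infty .
\end{equation}
This is the only step at which their central limit theorem started at a point needs more than (\ref{KV}).

There is a reason to suspect that the weight in (\ref{CP}) is superfluous. For the powers of a general self-adjoint contraction, divergent orthogonal series obstruct almost sure convergence; see Burkholder (1962) and Gaposhkin (1981). For a self-adjoint \emph{Markov} operator $Q$ this obstruction disappears. By the theorems of Stein (1961) and Rota (1962), $Q^{2n}f$ converges almost surely for every $f\in\LL^2$, and
\begin{equation}\label{Stein}
\big\|\sup_n|Q^nf|\big\|_2\le4\|f\|_2 .
\end{equation}

We show that for $H_n$ and $D_n$ the obstruction is fully present. Theorem \ref{maximal} gives the best constant in their maximal inequality up to a bounded additive term. Theorem \ref{criterion} concerns measures $\rho$ that satisfy (\ref{KV}) and have no atom at $-1$. Such a measure guarantees almost sure convergence if and only if every orthogonal series with certain coefficients, read off from $\rho$, converges almost surely. Theorem \ref{signs} shows that the weight in (\ref{CP}) cannot be replaced by a nondecreasing weight of smaller order, even when $g=\pm1$. It also shows that $o(\log\log n)$ is the optimal almost sure bound under (\ref{KV}).

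The upper bounds use classical methods. The new ingredient is Proposition \ref{realize}, which turns an orthonormal system into a reversible chain with a prescribed spectral measure. The rest of Section 1 contains notation and known facts on orthogonal series. Section 2 passes from chains to series and back, and Section 3 contains the three theorems. Section 4 gives applications to gradients of $Q^n$ and to chains started at a point.

\subsection{Definitions and notations}

Throughout, $(\gamma_n)_{n\in\mathbb Z}$ is a stationary reversible Markov chain on a standard Borel space $\mathcal X$. Its marginal law is $\mu$, its transition operator is $Q$, and $\mathcal F_k=\sigma(\gamma_i,i\le k)$. The chain is \emph{ergodic} if the only solutions of $Qf=f$ in $\LL^2(\mu)$ are constants. The function $g$ belongs to $\LL^2_0(\mu)$, the space of centered square integrable functions. Its spectral measure is defined by $\langle Q^ng,g\rangle=\int t^n\rho(dt)$ and is always assumed to satisfy (\ref{KV}). We write
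$$\sigma^2=\int\frac{1+t}{1-t}\,\rho(dt),\qquad \tau^2=\tau(g)^2=\sigma^2+\|g\|_2^2=2\int\frac{\rho(dt)}{1-t}.$$
Thus $\sigma^2=\lim \mathrm{var}(S_n)/n$, and $\tau$ is a norm. Logarithms are natural unless a base is shown.

Let $\psi$ be a Borel function such that $\psi(t)/(1-t)$ is bounded. Put $v=\psi(Q)(I-Q)^{-1}g$ and
$$J(\psi)=v(\gamma_1)-Qv(\gamma_0).$$
The Markov property and the spectral theorem give
\begin{equation}\label{iso}
\E\,J(\psi_1)J(\psi_2)=\int\psi_1(t)\psi_2(t)\,\frac{1+t}{1-t}\,\rho(dt),\qquad H_n=J(1-t^n).
\end{equation}
Divide the spectrum into $I_0=[-1,1/2)$ and $I_j=[1-2^{-j},1-2^{-j-1})$, $j\ge1$. Define
\begin{equation}\label{defa}
a_j=\Big(\int_{I_j}\frac{\rho(dt)}{1-t}\Big)^{1/2}\quad(j\ge1),\qquad Y_j=J(\one_{I_j}),\qquad Z_k=\sum_{j=0}^kY_j .
\end{equation}
By (\ref{iso}), the $Y_j$ are orthogonal, $\sum_{j\ge0}\E Y_j^2=\sigma^2$, and $\E Y_j^2\le2a_j^2$ for $j\ge1$. The variables $H_n$, $D_n$ and $Z_k$ are functions of $(\gamma_0,\gamma_1)$ and are linear in $g$. We write $Z_k(g)$ when the function needs to be named.

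\subsection{Facts about orthogonal series}

Let $a=(a_j)_{j\ge1}$ be nonnegative and square summable, and let $\mathcal J=\{j:a_j>0\}$. Define
$$\|a\|_*=\sup\Big\|\sup_k\Big|\sum_{j\le k}a_j\varphi_j\Big|\Big\|_2 ,$$
where the outer supremum is over all orthonormal systems $(\varphi_j)_{j\in\mathcal J}$ on all probability spaces.

The Rademacher--Menshov theorem says that $\|a\|_*<\infty$ if $\sum a_j^2\log^2j<\infty$. Tandori (1957) proved the converse for eventually nonincreasing sequences. Arbitrary sequences were characterized by Paszkiewicz (2010). In the form given by Bednorz (2013), $\|a\|_*<\infty$ if and only if the set $\mathcal T=\{\sum_{j\le k}a_j^2:k\ge0\}$ carries a probability measure $\eta$ such that
\begin{equation}\label{major}
\sup_{x\in\mathcal T}\int_0^1\eta\big([x-r^2,x+r^2]\big)^{-1/2}dr<\infty .
\end{equation}
These results are often stated in terms of almost sure convergence. The two formulations agree by the next lemma, which is due to Tandori; see Kashin and Saakyan (1989). We include its short proof.

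We use the following \emph{change of density}. Suppose that $q\ge0$, $\E q=1$, and all $\varphi_j$ vanish on $\{q=0\}$. Then $(\varphi_j/\sqrt q)$ is orthonormal under $q\,d\PP$.

\begin{lemma}[Tandori]\label{Tandori}
If $\|a\|_*<\infty$, then $\sum a_j\varphi_j$ converges almost surely for every orthonormal system. If $\|a\|_*=\infty$, then for some orthonormal system its partial sums are almost surely unbounded.
\end{lemma}

\begin{proof}
For a finite interval $B$ of indices, let $K(B)=\|a\one_B\|_*$.

Suppose that $\|a\|_*<\infty$, and let $B_1,\dots,B_p$ be disjoint intervals. Take orthonormal systems for these intervals and one for the remaining indices. Place them on $p+1$ disjoint events of equal probability and multiply them by $\sqrt{p+1}$. The result is orthonormal, which shows that $\sum_iK(B_i)^2\le\|a\|_*^2$. Hence $\sup_sK([r,s])\to0$ as $r\to\infty$, and almost sure convergence follows.

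Suppose that $\|a\|_*=\infty$. Then $\sup_sK([r,s])=\infty$ for every $r$. So the indices can be divided into consecutive intervals $B_m$, each carrying a system whose maximal partial sum $\Phi_m$ satisfies $\|\Phi_m\|_2\ge m$. After the change of density $q=\Phi_m^2/\E\Phi_m^2$, the maximal partial sum is a constant, at least $m$. Take these systems independent and multiply each by its own independent random sign. Together they form the required system.
\end{proof}

The next lemma and example give the known asymptotic constant $1/\pi$ in the Rademacher--Menshov inequality; see Bennett (1977).

\begin{lemma}\label{RM}
If $X_0,\dots,X_L$ are orthogonal random variables and $L\ge1$, then
$$\Big\|\max_{k\le L}|X_0+\dots+X_k|\Big\|_2\le\Big(1+\frac{1+\log L}{\pi}\Big)\Big(\sum_{j=0}^L\E X_j^2\Big)^{1/2}.$$
\end{lemma}

\begin{proof}
The numbers $\beta_i=4^{-i}\binom{2i}{i}$ satisfy $\sum_{i=0}^k\beta_i\beta_{k-i}=1$, and $\beta_i^2\le1/(\pi i)$ for $i\ge1$. Put $X_i'=\sum_{j\le i}\beta_{i-j}X_j$ and $\beta=\sum_{i=0}^L\beta_i^2$. Then $\sum_{j\le k}X_j=\sum_{i\le k}\beta_{k-i}X_i'$. Its square is at most $\beta\sum_{i\le L}(X_i')^2$, and the expectation of this bound is at most $\beta^2\sum_j\E X_j^2$.
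\end{proof}

\begin{example}\label{Hilbert}\rm
Let $M$ be uniform on $\{1,\dots,L\}$, and consider the cyclic version of the Hilbert matrix,
$$\chi_i=\frac{1}{\sqrt L\,\sin(\pi(M-i+1/2)/L)},\qquad1\le i\le L .$$
The identity $\sum_{m=0}^{L-1}\sin^{-2}(\pi(m+1/2)/L)=L^2$ gives $\E\chi_i^2=1$ and $\sum_i\chi_i^2=L$. The $\chi_i$ are orthogonal, because $\sin(x-y)/(\sin x\sin y)=\cot y-\cot x$ and the cotangent has period $\pi$. Since $0<\sin x\le x$ on $(0,\pi)$,
\begin{equation}\label{logM}
s:=\frac1{\sqrt L}\sum_{i=1}^M\chi_i\ge\frac1\pi\sum_{i=0}^{M-1}\frac1{i+1/2}\ge\frac{\log M}{\pi}.
\end{equation}
\end{example}

\section{Reversible chains and orthogonal series}

\subsection{From a chain to a series}

The following comparison uses the method of Gaposhkin (1981). The control of $H_n$ between consecutive powers of two is essentially Lemma 13 of Cuny and Peligrad (2012). Let $k(n)=\lfloor\log_2n\rfloor$.

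\begin{lemma}\label{dyadic}
Both $H_n-Z_{k(n)}$ and $D_n-Z_{k(n)}$ tend to $0$ almost surely. Moreover,
$$\big\|\sup_n|H_n-Z_{k(n)}|\big\|_2\le2\tau,\qquad\big\|\sup_n|D_n-Z_{k(n)}|\big\|_2\le4\tau .$$
\end{lemma}

\begin{proof}
For $k=k(n)$ we have $H_n-Z_k=U_k+V_n-W_n$, where
$$U_k=J\big(\one_{\{t\ge1-2^{-k-1}\}}-t^{2^k}\one_{\{t\ge0\}}\big),$$
$$V_n=\sum_{i=2^k}^{n-1}J\big(t^i(1-t)\one_{\{t\ge0\}}\big),\qquad W_n=J\big(t^n\one_{\{t<0\}}\big).$$
Fix $t\in[0,1)$ and put $x_k=2^k(1-t)$. The function defining $U_k$ is bounded in absolute value by $x_k$ if $x_k\le1/2$, and by $e^{-x_k}$ otherwise. The sum over $k$ of its squares is at most $1/3+\sum_{i\ge0}e^{-2^i}<1$. So (\ref{iso}) gives $\sum_k\E U_k^2\le\sigma^2$.

By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{k\ge0}\E\max_{k(n)=k}V_n^2&\le\int_{[0,1)}\sum_{i\ge1}i\,t^{2i}(1-t)^2\,\frac{1+t}{1-t}\,\rho(dt)\\
&=\int_{[0,1)}\frac{t^2}{(1+t)^2}\,\frac{1+t}{1-t}\,\rho(dt)\le\frac{\sigma^2}4 .
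\end{align*}
Also,
$$\sum_{n\ge1}\E W_n^2=\int_{(-1,0)}\frac{t^2}{(1-t)^2}\,\rho(dt)\le\frac{\|g\|_2^2}{4}.$$
These three bounds prove both assertions about $H_n$.

Exactly $2^j-1$ positive integers $i$ satisfy $k(i)<j$. Therefore
$$D_n-Z_k=\frac1n\sum_{i=1}^n(H_i-Z_{k(i)})-\sum_{j=1}^k\frac{2^j-1}{n}\,Y_j .$$
The last sum is bounded by $\sum_{j\le k}2^{j-k}|Y_j|\le2\sup_j|Y_j|$. Since $\sum\E Y_j^2=\sigma^2$, it tends to $0$ almost surely, and its supremum has norm at most $2\sigma$.
\end{proof}

The argument used for $U_k$ also gives the following fact. Suppose that, with $x_k=2^k(1-t)$, the functions $\psi_k$ satisfy $|\psi_k(t)|\le Cx_k$ and $|1-\psi_k(t)|\le C/x_k$ on $[-1,1)$. Then
\begin{equation}\label{other}
\sum_{k\ge0}\E\big(J(\psi_k)-Z_k\big)^2<\infty .
\end{equation}

\subsection{From a series to a chain}

We now show that the orthogonal sequence $(Y_j)$ can behave as badly as any other. The chain is a Gaussian autoregression whose coefficient, a self-adjoint operator, is drawn afresh at each step. The covariances of a linear function depend only on the mean of this operator, whereas a single step depends on its actual value.

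\begin{proposition}[Realization of an orthogonal series]\label{realize}
Let $\rho$ be a finite measure on $(-1,1)$ satisfying (\ref{KV}). Define $a_j$ by (\ref{defa}), and assume that $\mathcal J=\{j\ge1:a_j>0\}$ is not empty. Let $(\varphi_j(\omega))_{j\in\mathcal J}$ be an orthonormal system such that, for some constant $\theta<2$,
\begin{equation}\label{theta}
2^{-\min\mathcal J}+\sum_{j\in\mathcal J}2^{-j}\varphi_j^2\le\theta\qquad\mbox{almost surely.}
\end{equation}
Then there are a stationary ergodic reversible chain and a centered, normally distributed function $g$ with spectral measure $\rho$, with the following property. The pair $(\gamma_0,\gamma_1)$ can be realized so that
\begin{equation}\label{embed}
Z_k=\sqrt{2-\theta}\;G\sum_{j\le k}a_j\varphi_j(\omega)+R_k,\qquad k\ge0,
\end{equation}
where $G$ is standard normal and independent of $(\omega,(R_k)_{k\ge0})$.

If in addition $\theta\le1$ and $\rho$ is carried by $[1/2,1-\lambda]$, then $0\le Q\le(1-\lambda)I$ on $\LL^2_0(\mu)$.
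\end{proposition}

\begin{proof}
\emph{Step 1: the random operator.} Let $\HH=\LL^2(\rho)=\HH_0\oplus\HH_1$, where $\HH_0$ and $\HH_1$ consist of the functions supported in $I_0$ and in $[1/2,1)$. Let $T$ be multiplication by $t$. Write $f\otimes f$ for the operator $v\mapsto\langle f,v\rangle f$. For $j\in\mathcal J$ put $f_j=\one_{I_j}/a_j$. These are orthogonal vectors of $\HH_1$, and $\|f_j\|^2\le2^{-j}$. Define
$$b=\sum_{j\in\mathcal J}\varphi_j(\omega)f_j,\qquad F=\sum_{j\in\mathcal J}f_j\otimes f_j,\qquad A=T+F-b\otimes b .$$
Orthonormality gives $\E(b\otimes b)=F$, so that
\begin{equation}\label{mean}
\E A=T .
\end{equation}
By the Cauchy--Schwarz inequality on each $I_j$,
$$\langle Fv,v\rangle=\sum_{j\in\mathcal J}a_j^{-2}\Big(\int_{I_j}v\,d\rho\Big)^2\le\int(1-t)v^2\,d\rho .$$
Thus $0\le F\le I-T$.

The self-adjoint operator $A$ preserves $\HH_0$ and $\HH_1$, and it equals $T$ on $\HH_0$. On $\HH_1$ we have $I-T\le2^{-\min\mathcal J}I$. Hence (\ref{theta}) gives $b\otimes b\le I-A\le\theta I$ there, and therefore
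\begin{equation}\label{defect}
I-A^2\ge(2-\theta)(I-A)\ge(2-\theta)\,b\otimes b\qquad\mbox{on }\HH_1 .
\end{equation}
In particular $A$ is a contraction of $\HH$, and we may define
$$\Sigma=\big(I-A^2-(2-\theta)\,b\otimes b\big)^{1/2}.$$

\emph{Step 2: the chain.} Let $z$ and $z^*$ be isonormal Gaussian processes on $\HH$, and let $G$ be standard normal. Take $z$, $z^*$, $G$ and $\omega$ independent. Set
\begin{equation}\label{step}
z'(v)=z(Av)+z^*(\Sigma v)+\sqrt{2-\theta}\;G\,\langle b,v\rangle,\qquad v\in\HH .
\end{equation}
Given $\omega$, the pair $(z,z')$ is centered Gaussian, both components are isonormal, and the covariance of $z(u)$ and $z'(v)$ is $\langle u,Av\rangle$. Since $A$ is self-adjoint, $(z,z')$ and $(z',z)$ have the same law.

Identify an isonormal process with its coordinates in a fixed orthonormal basis. Then $\mathcal X$ is a finite or countable product of lines, and $\mu$ is the standard Gaussian measure. Let $Q$ be the conditional law of $z'$ given $z$. It defines a stationary reversible chain, and we may take $(\gamma_0,\gamma_1)=(z,z')$.

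Let $\ell_v\in\LL^2_0(\mu)$ be the function $z\mapsto z(v)$. By (\ref{mean}) and (\ref{step}), $Q\ell_v=\ell_{Tv}$. Take $g=\ell_1$, where $1$ is the constant function in $\HH$. Its spectral measure is $\rho$, and $\psi(Q)g=\ell_\psi$ for bounded Borel $\psi$. Put $u_k=(1-t)^{-1}\one_{I_0\cup\dots\cup I_k}$. Then
$$Z_k=z'(u_k)-z(Tu_k),\qquad\langle f_j,u_k\rangle=a_j\one_{\{j\le k\}} .$$
This proves (\ref{embed}), with $R_k=z((A-T)u_k)+z^*(\Sigma u_k)$.

\emph{Step 3: ergodicity.} The space $\LL^2_0(\mu)$ is the orthogonal sum of the Wiener chaoses of orders $p\ge1$. The $p$-th chaos is identified with the symmetric functions in $\HH^{\otimes p}=\LL^2(\rho^{\otimes p})$. For fixed $\omega$, the transition (\ref{step}) acts on it as $A^{\otimes p}$. This is Mehler's formula; see Janson (1997, Chapter 4). So $Q$ preserves each chaos and acts on it as $\E A^{\otimes p}$.

Suppose that an element $h$ of the $p$-th chaos is fixed by $Q$. Since $A^2\le I$,
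$$\|h\|^2\le\E\|A^{\otimes p}h\|^2\le\big\langle(\E A^2\otimes I^{\otimes(p-1)})h,h\big\rangle .$$
Let $d(t)=1-t^2$ for $t<1/2$, and $d(t)=(2-\theta)(1-t)$ for $t\ge1/2$. By (\ref{mean}) and (\ref{defect}), the operator $I-\E A^2$ dominates multiplication by $d$. Hence $\int d(t_1)h^2\,d\rho^{\otimes p}\le0$. As $d>0$ on $(-1,1)$, we obtain $h=0$. The chain is therefore ergodic.

Under the additional assumptions we have $0\le A\le I$, and so
$$0\le\E A^{\otimes p}\le T\otimes I^{\otimes(p-1)}\le(1-\lambda)I$$
for every $p\ge1$.
\end{proof}

\begin{example}\label{block}\rm
Let $L\ge3$. With $M$ and $\chi_i$ from Example \ref{Hilbert}, take
$$\rho=\frac1L\sum_{j=L+1}^{2L}2^{-j}\delta_{1-2^{-j}},\qquad\omega=M,\qquad\varphi_{L+i}=\chi_i .$$
Then $a_j=L^{-1/2}$ for $L<j\le2L$. The left side of (\ref{theta}) is at most $(L+1)2^{-L-1}\le1/L$, so we may take $\theta=1/L$. Proposition \ref{realize} gives a chain on $\mathbb R^L$, with operator $Q_L$, and a normally distributed function $g_L$. They satisfy
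\begin{equation}\label{gap}
\|g_L\|_2^2\le2^{-L},\qquad\tau(g_L)^2=2,\qquad0\le Q_L\le(1-4^{-L})I\ \mbox{ on }\LL_0^2(\mu).
\end{equation}
With $s$ as in (\ref{logM}), we also have
\begin{equation}\label{peak}
Z_{L+M}(g_L)=\sqrt{2-1/L}\;Gs+R_{L+M},
\end{equation}
where $G$ is independent of $(M,R_{L+M})$.
\end{example}

\section{Almost sure behavior of the martingale differences}

\subsection{The maximal inequality}

\begin{theorem}\label{maximal}
For $N\ge3$, let $C_N$ be the smallest constant such that
$$\big\|\max_{n\le N}|H_n|\big\|_2\le C_N\big(\sigma^2+\|g\|_2^2\big)^{1/2}$$
for all stationary reversible chains and all $g\in\LL^2_0(\mu)$ satisfying (\ref{KV}). Then
$$\Big|C_N-\frac1\pi\log\log N\Big|\le6 .$$
The same holds with $D_n$ in place of $H_n$, and also if only ergodic chains are allowed.
\end{theorem}

\begin{proof}
Lemma \ref{RM} with $L=k(N)$ gives
$$\big\|\max_{k\le k(N)}|Z_k|\big\|_2\le\Big(\frac1\pi\log\log N+2\Big)\tau .$$
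Lemma \ref{dyadic} adds at most $4\tau$, which proves the upper bound.

The lower bound is trivial for $N<64$. For $N\ge64$, use Example \ref{block} with $L=\lfloor\log_4N\rfloor$, and note that $L\ge\frac12\log N$. The two terms in (\ref{peak}) are orthogonal, and $\E\log M\ge\log L-1$. Since $\tau^2=2$, inequality (\ref{logM}) yields
$$\|Z_{L+M}\|_2\ge\tau\Big(1-\frac1{2L}\Big)\frac{\log L-1}{\pi}\ge\Big(\frac1\pi\log\log N-1\Big)\tau .$$
Now apply Lemma \ref{dyadic} at the random index $n=2^{L+M}\le N$.
\end{proof}

\subsection{A necessary and sufficient spectral condition}

\begin{theorem}\label{criterion}
Let $\rho$ be a finite measure on $(-1,1)$ satisfying (\ref{KV}), and define $a=(a_j)$ by (\ref{defa}).
\begin{enumerate}
\item Suppose that $\|a\|_*<\infty$. Then, for every stationary reversible chain and every $g$ with spectral measure $\rho$, the sequences $H_n$ and $D_n$ converge almost surely. Their suprema have $\LL^2$ norm at most $\sqrt2\,\|a\|_*+5\tau$.
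\item Suppose that $\|a\|_*=\infty$. Then there are a stationary ergodic reversible chain and a normally distributed function $g$, with spectral measure exactly $\rho$, such that
$$\sup_n|H_n|=\sup_n|D_n|=\infty\qquad\mbox{almost surely.}$$
\end{enumerate}
Thus $\rho$ guarantees almost sure convergence if and only if (\ref{major}) holds for some $\eta$.
\end{theorem}

\begin{proof}
1. Form the disjoint union of the probability space of the chain and a space carrying independent random signs, giving each part weight $1/2$. For $j\in\mathcal J$, let $\varphi_j=Y_j/a_j$ on the first part. This part contributes at most $1$ to $\E\varphi_j^2$, because $\E Y_j^2\le2a_j^2$. On the second part, let $\varphi_j$ be the multiple of the $j$-th sign that makes $\E\varphi_j^2=1$.

The system $(\varphi_j)$ is orthonormal. By Lemma \ref{Tandori}, $Z_k$ converges almost surely, and by the definition of $\|a\|_*$,
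$$\big\|\sup_k|Z_k-Y_0|\big\|_2\le\sqrt2\,\|a\|_* .$$
Since $\|Y_0\|_2\le\tau$, Lemma \ref{dyadic} completes the proof of this part.

2. Lemma \ref{Tandori} provides a system for which $s_k=\sum_{j\le k}a_j\varphi_j$ is almost surely unbounded. Make the change of density
$$q=\sum_{j\in\mathcal J}2^{-j}\varphi_j^2\Big/\sum_{j\in\mathcal J}2^{-j}.$$
The partial sums remain almost surely unbounded, and the new system satisfies (\ref{theta}) with $\theta=3/2$. Proposition \ref{realize} gives a chain for which $Z_k=Gs_k/\sqrt2+R_k$.

Fix $\omega$ and $(R_k)$, with $(s_k)$ unbounded. At most one value of $G$ makes $(Z_k)$ bounded, since two such values would make $(s_k)$ bounded. The variable $G$ is independent of $(\omega,(R_k))$ and has no atoms. Hence $\sup_k|Z_k|=\infty$ almost surely, and Lemma \ref{dyadic} applies.
\end{proof}

\begin{example}\rm
For $\beta>0$, let $\rho$ have density
$$\Big(\log\frac1{1-t}\Big)^{-1}\Big(\log\log\frac1{1-t}\Big)^{-\beta}\qquad\mbox{on }[15/16,1).$$
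For $j\ge4$ the sequence $a_j^2$ decreases and is of order $1/(j\log^\beta j)$. Condition (\ref{KV}) holds if and only if $\beta>1$. By Theorem \ref{criterion} and the criterion for monotone coefficients in Section 1.2, almost sure convergence is guaranteed for $\beta>3$. For every $1<\beta\le3$ it can fail with probability one.
\end{example}

\subsection{Functions with two values}

Boundedness of $g$ improves neither the weight in (\ref{CP}) nor the rate of growth.

\begin{theorem}\label{signs}
Under (\ref{KV}), both $H_n$ and $D_n$ are $o(\log\log n)$ almost surely.

Conversely, let $w,c:[1,\infty)\to[1,\infty)$ be nondecreasing functions such that
$$\liminf_{x\to\infty}\frac{c(x)\sqrt{w(x)}}{\log\log x}=0 .$$
Then there are a stationary ergodic reversible chain with nonnegative spectrum and a centered function $g$ with values $\pm1$ such that
$$\int w\Big(\frac1{1-t}\Big)\frac{\rho(dt)}{1-t}<\infty\qquad\mbox{and}\qquad\sup_n\frac{|H_n|}{c(n)}=\sup_n\frac{|D_n|}{c(n)}=\infty\quad\mbox{a.s.}$$
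\end{theorem}

The choice $c=1$ shows that the weight in (\ref{CP}) is optimal. The choice $w=1$ shows that the rate $o(\log\log n)$ is optimal.
\medskip

\begin{proof}
By the Rademacher--Menshov theorem, $\sum_{j\ge2}Y_j/\log j$ converges almost surely. Kronecker's lemma gives $Z_k=o(\log k)$, and the first assertion follows from Lemma \ref{dyadic}. We construct the example in three steps.

\emph{Step 1: truncation.} In Example \ref{block}, let $\bar g_L=\max(-1,\min(1,g_L))$ and $r_L=g_L-\bar g_L$. Both are centered, by symmetry. Since $|r_L|\le g_L^4$ and $g_L$ is normal, (\ref{gap}) gives
$$\|r_L\|_2\le11\cdot4^{-L},\qquad\tau(r_L)\le\sqrt2\cdot2^L\|r_L\|_2\le16\cdot2^{-L}.$$
In particular $\tau(\bar g_L)\le4$. Only the blocks $I_0,\dots,I_{2L}$ meet the spectrum of $Q_L$ on $\LL^2_0(\mu)$. Therefore
\begin{equation}\label{error}
\big\|\sup_k|Z_k(r_L)|\big\|_2\le\sqrt{2L+1}\;\tau(r_L)\to0\qquad\mbox{as }L\to\infty .
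\end{equation}

\emph{Step 2: the chain.} By the assumptions on $w$ and $c$, we can choose integers $3\le L_1<L_2<\cdots$ such that the numbers $\varepsilon_m=2^{-m}w(4^{L_m})^{-1/2}$ satisfy
\begin{equation}\label{choice}
\varepsilon_m\log L_m\ge m\,c(4^{L_m}).
\end{equation}
Run the chains $Q_{L_m}$, $m\ge1$, simultaneously and independently. Add one more coordinate $U$, uniform on $[-1,1]$ and independently resampled at every step. The product chain is reversible, and its operator $Q$ is nonnegative. By (\ref{gap}), $Q^nh\to\int h\,d\mu$ in $\LL^2$ when $h$ depends on finitely many coordinates. Such functions are dense, so the chain is ergodic.

Let $f=\sum_m\varepsilon_m\bar g_{L_m}$, where the $m$-th term is a function of the $m$-th coordinate. Then $|f|\le1$. Put $g=1$ if $U\le f$, and $g=-1$ otherwise. Averaging $g$ over $U$ gives $f$. Hence $g$ is centered and $Q(g-f)=0$.

The spectral measure of $g$ is $\|g-f\|_2^2\,\delta_0+\sum_m\varepsilon_m^2\rho_m$. Here $\rho_m$ is the spectral measure of $\bar g_{L_m}$, which is carried by $[0,1-4^{-L_m}]$. Consequently,
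$$\int w\Big(\frac1{1-t}\Big)\frac{\rho(dt)}{1-t}\le w(1)+8\sum_m\varepsilon_m^2\,w(4^{L_m})<\infty .$$

\emph{Step 3: divergence.} Let $M_m$, $G_m$ and $s_m$ be the variables in (\ref{peak}) for the $m$-th coordinate, and put $k_m=L_m+M_m$. By linearity,
$$Z_{k_m}(g)=\alpha_mG_m+R_m'-\varepsilon_mZ_{k_m}(r_{L_m})+(g-f)(\gamma_1),$$
where $\alpha_m=\varepsilon_m\sqrt{2-1/L_m}\,s_m$. The variable $R_m'$ collects the remainder from (\ref{peak}) and the contributions of the other coordinates to $Z_{k_m}(f)$. Thus $G_m$ is independent of $(M_m,R_m')$. The third term tends to $0$ in probability by (\ref{error}), and the fourth is bounded by $2$.

On the event $\{M_m\ge\sqrt{L_m}\}$, inequalities (\ref{logM}) and (\ref{choice}) give $\alpha_m\ge m\,c(4^{L_m})/(2\pi)$. The normal density is less than $1/2$. So, for every $x>0$,
$$\PP\big(|\alpha_mG_m+R_m'|\le x\,c(4^{L_m})\big)\le L_m^{-1/2}+\frac{2\pi x}{m}\to0 .$$
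Hence $|Z_{k_m}(g)|/c(4^{L_m})\to\infty$ in probability. Since $2^{k_m}\le4^{L_m}$, we obtain $\sup_k|Z_k(g)|/c(2^k)=\infty$ almost surely. Lemma \ref{dyadic} finishes the proof.
\end{proof}

\begin{remark}\rm
Exchanging $\gamma_0$ and $\gamma_1$ turns $H_n$ into the backward difference $\tilde H_n$. The two sequences have the same law, and
$$H_n+\tilde H_n=(g-Q^ng)(\gamma_0)+(g-Q^ng)(\gamma_1).$$
In Theorem \ref{signs}, both halves of the forward-backward decomposition are therefore almost surely unbounded, although their sum never exceeds $4$ in absolute value.

The resolvent approximation of Kipnis and Varadhan also diverges. With parameter $2^{-k}$ it equals $J(\psi_k)$ for $\psi_k(t)=(1-t)/(1-t+2^{-k})$, and (\ref{other}) applies.
\end{remark}

\begin{remark}\rm
The divergent examples are infinite dimensional and are not Harris recurrent. This is unavoidable. For an aperiodic positive Harris chain, the $f$-norm ergodic theorems of Meyn and Tweedie (1993, Chapter 14) give $Q^ng(x)\to0$ and $\sum_n|Q^ng(x)-Q^ng(y)|<\infty$ for all $x,y$ in a set of full measure. In that case $H_n$ converges almost surely.
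\end{remark}

\section{Applications}

\subsection{Gradients of the iterates}

Write $\nabla u=u(\gamma_1)-u(\gamma_0)$. The spectral theorem gives $\|\nabla Q^nu\|_2\le\|\nabla u\|_2$ for each $n$. Nevertheless, the maximal inequality (\ref{Stein}) has no analogue for gradients.

\begin{corollary}
Let $C_N'$ be the smallest constant such that
$$\big\|\max_{1\le n\le N}|\nabla Q^nu|\big\|_2\le C_N'\,\|\nabla u\|_2$$
for all stationary reversible chains and all $u\in\LL^2(\mu)$. Then $C_N'=\pi^{-1}\log\log N+O(1)$.
\end{corollary}

\begin{proof}
The function $g=(I-Q)u$ satisfies (\ref{KV}), and $\tau^2=2\langle u,(I-Q)u\rangle=\|\nabla u\|_2^2$. Moreover,
$$H_n+\nabla Q^nu=\nabla u+(g-Q^ng)(\gamma_0).$$
By (\ref{Stein}), the supremum over $n$ of the right side has norm at most $6\tau$. The upper bound now follows from Theorem \ref{maximal}. So does the lower bound, because by (\ref{gap}) the functions $g_L$ used in its proof are of the form $(I-Q_L)u$.
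\end{proof}

\subsection{Chains started at a point}

The $\LL^2$ convergence of $H_n$ can also fail under the law $\PP_e$ of the chain started at a fixed state $e$.

\begin{corollary}\label{quenched}
There are a stationary ergodic reversible chain, of period two, and a bounded centered function satisfying (\ref{KV}), such that $(H_n)$ is not tight under $\PP_e$ for a set of starting points $e$ of measure at least $1/2$.
\end{corollary}

\begin{proof}
Take $Q$ and $g$ from Theorem \ref{signs} with $w=c=1$, and define a chain $\hat Q$ on $\mathcal X\sqcup\mathcal X^2$ as follows. From $x\in\mathcal X$, draw $y$ from $Q(x,\cdot)$ and move to $(x,y)$ or $(y,x)$ with equal probabilities. From $(x,y)$, move to $x$ or $y$ with equal probabilities. This chain is reversible with respect to the equal mixture of $\mu$ and the law of $(\gamma_0,\gamma_1)$. On $\mathcal X$ we have $\hat Q^2=P:=(I+Q)/2$, so the new chain is ergodic.

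Let $\hat g=g$ on $\mathcal X$ and $\hat g=0$ on $\mathcal X^2$. Its covariances vanish at odd lags and equal $\frac12\langle P^ig,g\rangle\ge0$ at lag $2i$. Their sum is $\int(1-t)^{-1}\rho(dt)<\infty$, so $\hat g$ satisfies (\ref{KV}).

Denote the projections (\ref{defH}) of the new chain by $\hat H_n$, and put $p_n=\sum_{i<n}P^ig$. If the new chain starts at $e=(x,y)$, then
$$|\hat H_{2n}|=\tfrac12|p_n(y)-p_n(x)|,$$
which is not random. In terms of the original chain,
$$\tfrac12\nabla p_n=J\Big(1-\Big(\frac{1+t}2\Big)^n\Big)-(g-P^ng)(\gamma_0).$$
The last term is bounded by $2$. For $n=2^k$, (\ref{other}) shows that the first term differs from $Z_k$ by a quantity that tends to $0$ almost surely. Since $(Z_k)$ is almost surely unbounded, $|\hat H_{2n}|$ is unbounded for almost every $e\in\mathcal X^2$.
\end{proof}

\begin{remark}\rm
Theorem \ref{signs} and Corollary \ref{quenched} concern the approximating martingale differences. They are not counterexamples to the central limit theorem started at a point. They show that the convergence hypothesis in Proposition 6 of Cuny and Peligrad (2012) does not follow from (\ref{KV}).
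\end{remark}

\end{document}
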